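# How Strong Must a Discriminator Be? Convergence and Limits of Composite Functional Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurate the discriminators of an adversarial method have to be. We first show that composing smoothed discriminator gradients learns every Gaussian-smoothed distribution of bounded support, in KL divergence, in polynomially many steps. The only assumption is that each discriminator has inverse-polynomial excess logistic risk. The layers are deterministic, the discriminators may be discontinuous, and the data need no isoperimetric property. We then show that a polynomial loss of accuracy is unavoidable, and we find its optimal order. On $\{0,1\}^d$, the smallest squared Hellinger error that a black-box method can guarantee from $Q$ evaluations of discriminators with mean squared error $\epsilon$ is of order $\min\{1,\epsilon d/\log Q\}$. This holds whatever noise or augmentation is applied to the real examples.

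## 1. Introduction

Suppose that we can train a classifier to tell real data from the output of any given generator. Adversarial learning (Goodfellow et al., 2014) rests on the hope that this ability suffices to build a good generator. Johnson and Zhang (2018) gave the hope a concrete form. Their composite functional gradient method (CFG) grows a generator by

$$G_t(z)=G_{t-1}(z)+\eta\, g_t(G_{t-1}(z)),\qquad t=1,\dots,T, \tag{1}$$

where $g_t$ is a scaled gradient of the current discriminator. They bound the change of the KL divergence in one step, and argue that a strong discriminator drives it to zero.

Their bound does not give convergence. Its constant depends on the Hessian of the discriminator, which classification accuracy does not control. An arbitrarily accurate discriminator can be piecewise constant, and then the generator never moves. Even with exact discriminators, the iteration loses two derivatives per step and can stall away from a Gaussian target (Xu and Li, 2025). Convergence is known for an idealized flow with exact discriminators in continuous time (Huang and Zhang, 2023). To our knowledge, no polynomial guarantee for general data has been derived from classification risk alone.

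This paper gives two results.

* **Inverse-polynomial accuracy is sufficient (Theorem 3.1).** We smooth the discriminator with a Laplace kernel and add a fixed instance noise to the real data. Then (1) converges in KL divergence, in polynomially many steps, for every Gaussian-smoothed distribution of bounded support.
* **It is also necessary, and the optimal error is $\epsilon d/\log Q$ (Theorem 4.1).** In particular, discriminators of any fixed accuracy require exponentially many evaluations. The lower bound allows arbitrary augmentations of single examples, adaptively chosen generators, and unlimited computation.

**Notation.** The dimension is $d$. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and $\Theta_\#p$ for the law of $\Theta(X)$ when $X\sim p$. Throughout, $\xi\sim N(0,\mathrm{Id})$ and $U\sim\mathrm{Exp}(1)$ are independent. The letters $c$ and $C$ in bounds denote universal positive constants, and $\tilde O$ hides polylogarithmic factors.

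## 2. Theory

We state the assumptions, analyze a single layer, and then cascade the layers. Proofs are in Appendix A.

### 2.1 Assumptions and definitions

**A strong discriminator.** Let $q$ be the law of the examples labeled real and $p$ the law of the generated ones. A discriminator is a Borel function $f$ with values in $[0,1]$. In the logistic model, $f=1/(1+e^{-D})$. The ideal discriminator is $f^*=dq/d(q+p)$. We call $f$ *$\epsilon$-strong* if

$$\int (f-f^*)^2\,d(q+p)\le\epsilon . \tag{2}$$

By Pinsker's inequality, (2) holds when the logistic risk $-\int\ln f\,dq-\int\ln(1-f)\,dp$ is within $2\epsilon$ of its minimum. Sections 2 and 3 use only the integral against $q$, which is also controlled by Johnson and Zhang's approximation condition.

**A regular real density.** The following assumption will be removed in Section 3.

**Assumption 2.1.** *The density $q$ is positive and $C^2$, with $\|\nabla\ln q\|\le L$ and $\nabla^2\ln q\preceq L^2\,\mathrm{Id}$. Every $C^1$ function $h:\mathbb R^d\to[0,1]$ satisfies*
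$$\mathrm{Var}_q(h)\le C_P\int\|\nabla h\|^2dq+\zeta .$$

Nothing is assumed about $p$, which may have a singular part. Let $\rho$ be the density with respect to $q$ of its absolutely continuous part, so that $f^*=1/(1+\rho)$ holds $q$-a.e.

**The smoothed gradient.** For $\tau>0$, define

$$F(x)=\mathbb E f(x+\sqrt{2\tau U}\,\xi),\qquad \nabla F(x)=\mathbb E\Big[f(x+\sqrt{2\tau U}\,\xi)\,\frac{\xi}{\sqrt{2\tau U}}\Big]. \tag{3}$$

Our layer is $\Theta(x)=x+\eta\nabla F(x)$, and we put $\theta=\eta/\tau$. For smooth $D$, $\nabla F$ is a local average of $s\nabla D$ with $s=f(1-f)$, one of the scalings that CFG allows.

**A family of divergences.** For a nondecreasing $C^1$ function $\chi$ on $[0,1]$ with $\chi(0)=0$, set

$$\phi_\chi(\rho)=\int_0^1\chi\Big(\frac v{v+\rho}\Big)dv,\qquad J_\chi(p)=\int\phi_\chi(\rho)\,dq-\phi_\chi(1).$$

For $\chi(u)=u$ we drop the subscript. Then $J(p)=\mathrm{KL}(p\,\|\,\frac{p+q}2)$, one of the two terms of the Jensen–Shannon divergence.

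### 2.2 Analyzing one layer

**Theorem 2.1.** *Let Assumption 2.1 hold and let $f$ be $\epsilon$-strong. Suppose that $0<\beta\le\chi'\le1$ and that $\ln\chi'$ is $\lambda$-Lipschitz, with $\lambda\ge1$. If $L\sqrt\tau\le1/(3\lambda)$ and $\theta\le\beta/24$, then*

$$J_\chi(\Theta_\#p)\le J_\chi(p)-\frac{\theta\beta}{4}\,I+2\theta\epsilon,\qquad I=\int\big((F-f^*)^2+\tau\|\nabla F\|^2\big)\,dq .$$

All constants are explicit and independent of $p$ and $f$, so the bound can be iterated.

The Laplace kernel matters because it gives $\tau\Delta F=F-f$. As a result $I$ contains $(F-f^*)^2$, and discrepancies finer than the smoothing scale are still corrected. The price is that $\nabla^2F$ can be unbounded and $\Theta$ need not be injective, so the usual change of variables is unavailable. We replace it by a contact-set argument that needs only the Laplacian of $F$.

### 2.3 Cascading the layers

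Let $p_t$ be the law after $t$ layers, each built from a discriminator between $q$ and $p_{t-1}$.

**Theorem 2.2.** *Let Assumption 2.1 hold, with $p_0\le Mq$, $0<\delta\le\frac12$ and $\zeta\le\delta/M$. Set*

$$\beta=\frac{\delta}{M^2},\quad \theta=\frac\beta{24},\quad \tau=\Big(12ML\ln\frac1\beta\Big)^{-2},\quad N=6480M\Big(1+\frac{C_P}\tau\Big)\ln\frac1\delta,\quad T=\Big\lceil \frac N\theta\Big\rceil .$$

*If every discriminator is $\epsilon$-strong, then*
$$H^2(p_T,q)\le C\delta(1+T\epsilon).$$
*If also $p_0\ge e^{-B}q$, then $\mathrm{KL}(q\|p_T)\le C(B+N)\,\delta(1+T\epsilon)$.*

One obstacle deserves mention. If $p$ is a multiple of $q$ plus a singular clump, then $f^*$ is constant $q$-a.e., and the generator is stuck. We show that such clumps hardly form, by applying Theorem 2.1 to a second function $\chi$ that is steep near zero.

## 3. Composite Functional Gradient Algorithms

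### 3.1 Smoothed CFG for general data

Let $\mu$ be any distribution on the ball of radius $R$ about the origin. The target is $p_*=\mu*N(0,\sigma^2\mathrm{Id})$, with $0<\sigma\le R$. Given $0<\alpha\le\frac14$, let $\nu$ be the law of $s\xi$, where

$$s=\sigma+R\,\big(U-\ln(1/\alpha)\big)_+ .$$

Thus the noise level equals $\sigma$ except with probability $\alpha$. The examples labeled real are drawn from

$$q=\big((1-\alpha)\mu+\alpha\delta_0\big)*\nu , \tag{4}$$

where $\delta_0$ is the point mass at the origin. This law is fixed throughout training, and the discriminator is not told the noise level.

> **Algorithm 1: Smoothed CFG**
>
> **Input:** examples from $q$. Meta-parameters: $T,\tau,\eta$.
> 1. Let $G_0(z)=z$, with prior $z\sim\nu$.
> 2. For $t=1,\dots,T$:
>    * Fit a discriminator $f_t$ between $q$ and $G_{t-1}(z)$.
>    * Compute $g_t=\nabla F_t$ from $f_t$ by (3), and define $G_t$ by (1).
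> 3. Return $G_T$.

**Theorem 3.1.** *Each of the following holds for a choice of meta-parameters depending only on $(d,R,\sigma,\alpha)$, provided that every discriminator is $(1/T)$-strong.*

*(a) $H^2(p_*,p_T)\le C\alpha$, with $T=\tilde O\big(d^2(R/\sigma)^2\alpha^{-7}\big)$.*

*(b) $\mathrm{KL}(p_*\|p_T)\le C\alpha$, with $T=\tilde O\big(d^4(R/\sigma)^4\alpha^{-11}\big)$.*

The proof is in Appendix B. The divergence in (b) is the one Johnson and Zhang set out to control, and it penalizes missing modes.

### 3.2 Approximate layers

In practice (3) is estimated by sampling. The generator may also be compressed into a smaller network, as in Johnson and Zhang's xICFG. A small added noise makes both errors harmless.

**Proposition 3.2.** *Suppose that step $t$ maps $X$ to $\Theta_t(X)+e_t+\omega\xi_t$. Here $\xi_t$ is a fresh standard Gaussian, $\omega=\theta/(LT)$, and $e_t$ is any random vector with $\mathbb E\|e_t\|\le\omega(\theta/T)^2$. Then the Hellinger bounds of Theorems 2.2 and 3.1 still hold. In particular, Theorem 3.1(a) can be attained with polynomially many discriminator evaluations per generated example.*

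### 3.3 Relation to earlier methods

Diffusion models have polynomial guarantees for general data, given accurate scores at all noise levels (Chen et al., 2023a). Standard analyses of their deterministic samplers add a stochastic corrector (Chen et al., 2023b) or assume an accurate Jacobian of the score (Li et al., 2024). Theorem 3.1 uses deterministic layers and assumes accuracy of no derivative.

Several ingredients are borrowed. The field (3) is a Sobolev gradient (Neuberger, 1997), and Carrillo et al. (2024) use kernels of this order for the Stein flow in continuous time. The contact set comes from the Alexandrov–Bakelman–Pucci method, as used by Cabré (2008). Instance noise is due to Sønderby et al. (2017) and Arjovsky and Bottou (2017). Qin and Risteski (2024) showed that mixing over noise levels gives Gaussian mixtures a polynomial Poincaré constant. Lemma B.1 is a variant of their result, proved by an overlap argument in the style of Madras and Randall (2002).

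## 4. The Necessary Strength of a Discriminator

Theorem 3.1 needs better discriminators as the dimension grows. We now ask whether another way of using them could avoid this.

### 4.1 Black-box adversarial methods

Let $\mu$ be an unknown distribution on $\{0,1\}^d$. An *augmentation* is a Markov kernel $W$ from $\{0,1\}^d$ to a standard Borel space. Examples are Gaussian noise, masking, cropping, feature maps, and mixtures of these.

A *method with budget $Q$* is a randomized algorithm, with unlimited computation, that proceeds as follows.

* It receives $Q$ independent examples from $\mu$.
* In each of at most $Q$ rounds, it submits an augmentation $W_t$ and a generator $G_t$. It obtains black-box access to an $\epsilon$-strong discriminator between $\mu W_t$ and the law of $G_t$.
* It evaluates the discriminators at most $Q$ times during training, and finally outputs a generator.

A generator is any randomized program that evaluates the discriminators received so far at most $Q$ times per output. All choices may depend on everything seen so far, but the kernel $W_t$ does not itself call a discriminator.

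Which $\epsilon$-strong discriminator is returned is up to an adversary, who may see the examples and the history. Let $\mathcal E(d,\epsilon,Q)$ be the smallest expected squared Hellinger error that a method can guarantee against all $\mu$ and all adversaries.

### 4.2 The optimal error

**Theorem 4.1.** *For $0<\epsilon\le\frac12$ and $(d/\epsilon)^2\le Q\le2^{d/50}$,*

$$c\,\min\Big\{1,\frac{\epsilon d}{\log Q}\Big\}\le\mathcal E(d,\epsilon,Q)\le C\min\Big\{1,\frac{\epsilon d}{\log Q}\Big\}.$$

The proof is in Appendix C. With a polynomial budget, the threshold for a small constant error is $\epsilon\asymp(\log d)/d$. For fixed $\epsilon$, a budget of $2^{\Omega(d)}$ is necessary. The upper bound is attained by generating $\Theta(\log Q)$ coordinates at a time. Hence no corruption process improves on block autoregression in the worst case.

The lower bound also holds for the Gaussian mixtures of Section 3, with $R=\sqrt d$ and $\sigma\le c/\sqrt{\ln d}$. It holds for excess logistic risk up to a factor $\ln(1/\epsilon)$. It does not apply to Johnson and Zhang's own condition, which requires accuracy of the density ratio $e^D$ and is much stronger.

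### 4.3 Relation to earlier bounds

Xun and Price (2026) use random codebooks to prove that $\tilde\Omega(\sqrt d)$ score queries are necessary for diffusion sampling. The preprints arXiv:2612.27482 and arXiv:2612.31494 sharpen this. The former uses a mixture of codebooks of geometrically growing sizes, as we do. Those results concern Gaussian noise and an oracle that does not depend on the generator. Theorem 4.1 covers all augmentations and adaptive real-versus-generated feedback, and its bound on $Q$ is exponential in $\epsilon d$.

Rohatgi et al. (2025b) remove error amplification by backtracking when a verifier is accurate within a constant factor at every prefix. Theorem 4.1 shows that mean squared accuracy does not permit this.

Our upper bound combines the multiplicative updates of boosted density estimation (Grover and Ermon, 2018; Cranko and Nock, 2019) with blocking. Rohatgi et al. (2025a) use blocking to trade computation for error in misspecified autoregressive models.

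## 5. Conclusion

Composing smoothed discriminator gradients learns general distributions from inverse-polynomially accurate classifiers. No black-box method can work with constant accuracy and a subexponential budget, and the optimal tradeoff on the hypercube is $\epsilon d/\log Q$.

The results have limits. Like Johnson and Zhang, we assume that strong discriminators can be trained. The exponents in Theorem 3.1 are not optimized, and we have not shown that gradient layers attain the optimal tolerance. The lower bound does not cover minibatch discriminators or the filtering of real data through earlier discriminators.

# Appendix

## A. Proofs for Section 2

Since $F=\int_0^\infty e^{-u}e^{u\tau\Delta}f\,du$, we have $\tau\Delta F=F-f$. By the Calderón–Zygmund estimate, $F\in W^{2,k}_{\rm loc}$ for all finite $k$, so $F$ is $C^1$. From (3), $0\le f\le1$, and $\mathbb E(\xi_1)_+\,\mathbb E(2U)^{-1/2}=\frac12$, we get $\|\nabla F\|\le1/(2\sqrt\tau)$.

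We use the following standard fact (see Marcus and Mizel, 1973). A continuous map $\Theta\in W^{1,k}_{\rm loc}(\mathbb R^d;\mathbb R^d)$ with $k>d$ is differentiable a.e., with derivative equal to its weak derivative. For Borel $A$ and $h\ge0$, it satisfies

$$\int_{\Theta(A)}h\le\int_A h(\Theta)\,|\det\nabla\Theta|. \tag{5}$$

**Lemma A.1.** *Let $\rho'$ be the density with respect to $q$ of the absolutely continuous part of $\Theta_\#p$, and put*
$$a=\eta\big(\Delta F+\nabla\ln q\cdot\nabla F\big)+\tfrac12\eta^2L^2\|\nabla F\|^2 .$$
*For every nonincreasing $\phi\ge0$,*
$$\int\phi(\rho')\,dq\le\int e^{a}\phi(\rho e^{-a})\,dq .$$
*Moreover, $\operatorname{ess\,inf}\rho'\ge e^{-\|a\|_\infty}\operatorname{ess\,inf}\rho$.*

*Proof.* Let $\psi(x)=\|x\|^2/2+\eta F(x)$, so that $\Theta=\nabla\psi$. Its Legendre transform $\psi^*$ is finite and convex, hence differentiable a.e. At each point $y$ of differentiability, $S(y)=\nabla\psi^*(y)$ is the unique minimizer of $\psi(x)-x\cdot y$. Thus $\Theta(S(y))=y$, and $S(y)$ lies in the closed set $\Gamma$ of points where $\psi$ stays above its tangent plane.

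At a.e. point of $\Gamma$ we have $\mathrm{Id}+\eta\nabla^2F\succeq0$. Applying $1+t\le e^t$ to the eigenvalues gives $0\le\det\nabla\Theta\le e^{\eta\Delta F}$ there. Taylor's formula for $\ln q$ then gives $q(\Theta)\det\nabla\Theta\le e^aq$ a.e. on $\Gamma$.

Since $S^{-1}(A)\subset\Theta(A\cap\Gamma)$ for every Borel set $A$, (5) yields
$$S_\#q\le e^aq .$$
Consequently $p\ge\rho q\ge\rho e^{-a}\,S_\#q$. Pushing this forward by $\Theta$, and using $\Theta\circ S=\mathrm{id}$, gives $\rho'\ge(\rho e^{-a})\circ S$ a.e. This proves the second claim. For the first,
$$\int\phi(\rho')\,dq\le\int\phi(\rho e^{-a})\,d(S_\#q)\le\int\phi(\rho e^{-a})\,e^a\,dq. \qquad\blacksquare$$

### Proof of Theorem 2.1

Put $\ell=L\sqrt\tau\le\frac13$ and define
$$z=F-f^*,\quad e=f^*-f,\quad w=z+e=\tau\Delta F,\quad g=\sqrt\tau\|\nabla F\|,\quad b=\tau\nabla\ln q\cdot\nabla F .$$
Then $|w|\le1$, $g\le\frac12$, $|b|\le\ell g$ and $I=\int(z^2+g^2)\,dq$. Also
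$$a=\theta(w+b)+\tfrac12\theta^2\ell^2g^2,\qquad |a|\le\theta(|w|+g)\le\tfrac32\theta .$$

A change of variable gives
$$e^a\phi_\chi(\rho e^{-a})-\phi_\chi(\rho)=\int_0^ae^t\,\chi\Big(\frac{e^t}{e^t+\rho}\Big)dt .$$
The integrand equals $\chi(f^*)$ at $t=0$. Its derivative lies between $0$ and $\frac54e^t\le2$ on the range of integration. So the integral is at most $a\chi(f^*)+a^2$. By Lemma A.1 and $w^2\le2z^2+2e^2$,

$$J_\chi(\Theta_\#p)-J_\chi(p)\le\theta\int\chi(f^*)(w+b)\,dq+6\theta^2(I+\epsilon). \tag{6}$$

Write $\chi(f^*)=\chi(F)-\bar c z$, where $\bar c\in[\beta,1]$ is the average of $\chi'$ between $F$ and $f^*$. Integration by parts gives
$$\int\chi(F)(w+b)\,dq=-\int\chi'(F)g^2\,dq .$$
It is justified by a cutoff, since $F$, $\nabla F$, $\Delta F$ and $\nabla\ln q$ are bounded. Hence
$$\int\chi(f^*)(w+b)\,dq=-\int\big(\chi'(F)g^2+\bar cz^2+\bar cze+\bar czb\big)\,dq .$$

We have $\bar c|ze|\le\bar cz^2/4+e^2$. For the last term there are two cases.

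* If $|z|\ge2\ell$, then $|b|\le|z|/4$, so $\bar c|zb|\le\bar cz^2/4$.
* If $|z|<2\ell$, then $\bar c\le e^{2\lambda\ell}\chi'(F)\le2\chi'(F)$. So $\bar c|zb|\le\bar cz^2/4+\bar c\ell^2g^2\le\bar cz^2/4+\chi'(F)g^2/2$.

The integral in (6) is therefore at most $-\beta I/2+\epsilon$. Since $6\theta\le\beta/4$, the theorem follows. $\blacksquare$

### Two facts about the divergences

Write $K_u=(1-u)/u$. From $\chi(v)=\int_0^1\chi'(u)\mathbf 1\{v>u\}\,du$ we obtain

$$J_\chi(p)=\int_0^1\chi'(u)\,h_{K_u}(p)\,du,\qquad h_K(p)=\int\Big(1-\frac\rho K\Big)_+dq-\Big(1-\frac1K\Big)_+ . \tag{7}$$

Jensen's inequality and $\int\rho\,dq\le1$ give $h_K\ge0$. For $K\ge1$ we have $h_K=m_K/K$, where
$$m_K(p)=1-\int\min(\rho,K)\,dq$$
is nonincreasing in $K$. This quantity measures the mass of $p$ lying in clumps.

**Lemma A.2.** *For $M\ge1$, $\;J(p)\le810M\,\mathrm{Var}_q(f^*)+3m_{8M}(p)$.*

*Proof.* Let $\bar\rho=\min(\rho,8M)$ and $m=m_{8M}(p)$. Let $r$ be a median of $\rho$ under $q$, so that $r\le2$ by Markov's inequality. Then $1/(1+r)$ is a median of $f^*$, and it lies within one standard deviation of the mean. Hence
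$$V:=\int\frac{(\bar\rho-r)^2}{1+\bar\rho}\,dq=(1+r)^2\int(1+\bar\rho)\Big(\frac1{1+\bar\rho}-\frac1{1+r}\Big)^2dq\le162M\,\mathrm{Var}_q(f^*).$$
By Cauchy–Schwarz, $(1-m-r)^2\le2V$, so $(1-r)^2\le2m+4V$. It follows that
$$\int\frac{(\bar\rho-1)^2}{1+\bar\rho}\,dq\le10V+4m .$$
Using $\ln t\le t-1$,
$$\phi(\bar\rho)-\phi(1)=\bar\rho\ln\frac{2\bar\rho}{1+\bar\rho}+(1-\bar\rho)\ln2\le\frac{(\bar\rho-1)^2}{2(1+\bar\rho)}+\Big(\ln2-\frac12\Big)(1-\bar\rho).$$
Since $\phi(\rho)\le\phi(\bar\rho)$, integration gives $J\le5V+3m$. $\blacksquare$

### Proof of Theorem 2.2

**Clumps.** Let $\chi'=1$ on $[0,\frac1{4M}]$ and $\chi'=\beta$ on $[\frac1{2M},1]$, with $\ln\chi'$ linear in between. Theorem 2.1 applies with $\lambda=4M\ln(1/\beta)$.

For $u\le\frac1{2M}$ we have $K_u\ge M$, so $h_{K_u}(p_0)=0$. By (7), $J_\chi(p_0)\le\beta J(p_0)\le\beta$. Hence $J_\chi(p_t)\le\beta+2T\theta\epsilon$ for all $t\le T$.

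Restricting (7) to $u\in[\frac1{8M},\frac1{4M}]$ gives $J_\chi\ge m_{8M}/(8M)^2$. Therefore
$$m_{8M}(p_t)\le\bar m:=64\,\delta(1+T\epsilon).$$

**Contraction.** Put $\kappa=1+C_P/\tau$. Assumption 2.1 gives
$$\mathrm{Var}_q(f^*)\le2\int(F-f^*)^2dq+2\,\mathrm{Var}_q(F)\le2\kappa I+2\zeta .$$
By Lemma A.2, $J(p_t)\le1620M\kappa I+\bar J$, where $\bar J=1620M\zeta+3\bar m$. Now apply Theorem 2.1 with $\chi(u)=u$, whose derivative has lower bound $1$. With $A=6480M\kappa$,
$$J(p_{t+1})-\bar J\le(1-\theta/A)\big(J(p_t)-\bar J\big)+2\theta\epsilon .$$
Since $T\theta\ge A\ln(1/\delta)$, we conclude that
$$J(p_T)\le\delta+\bar J+2A\epsilon\le C\delta(1+T\epsilon).$$
Finally, $H^2(p,q)\le16H^2(p,\frac{p+q}2)\le16J(p)$.

**KL divergence.** Lemma A.1 and $\|a\|_\infty\le\frac32\theta$ give $\rho_T\ge e^{-B'}$, with $B'=B+3N$. Let $\Psi(\rho)=\rho-1-\ln\rho$, and let $m_\infty$ be the singular mass of $p_T$. Then
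$$\mathrm{KL}(q\|p_T)=\int\Psi(\rho_T)\,dq+m_\infty .$$
For $\rho\ge e^{-B'}$ we have $\Psi(\rho)\le(5+4B')(\sqrt\rho-1)^2$, as one checks separately for $\rho\ge\frac14$ and $\rho<\frac14$. Thus $\mathrm{KL}(q\|p_T)\le(5+4B')H^2(p_T,q)$. $\blacksquare$

## B. Proofs for Section 3

**Lemma B.1.** *For every $0<\zeta<1$, the density (4) satisfies Assumption 2.1 with*
$$L^2=\frac2{\sigma^2}\Big(8+3d+3\ln\frac R{\alpha\sigma}\Big),\qquad C_P=\frac{CR^2}{\alpha}\Big(d+\ln^2\frac1{\alpha\zeta}\Big).$$
*Moreover, $e^{-LR}q\le\nu\le q/\alpha$.*

*Proof.* **Derivative bounds.** Rescale so that $\sigma=1\le R$, and put $\Lambda=L^2/2$. Fix $x$, and let $r=\|x\|$ and $k(s)=s^{-d}e^{-r^2/2s^2}$. We claim that

$$\mathbb E\big[r^2s^{-4}k(s)\big]\le2\Lambda\,\mathbb E\,k(s). \tag{8}$$

Define $s_0$ by $s_0^4=r^2/\Lambda$. The values $s\ge s_0$ contribute at most $\Lambda\,\mathbb Ek(s)$, which settles the case $s_0\le1$.

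If $s_0>1$, then $r^2/s_0^2\ge d+4$, so $s^{-4}k(s)$ increases on $(0,s_0]$. The values $s<s_0$ therefore contribute at most $\Lambda k(s_0)$. The density of $s$ on $(1,\infty)$ is at least $(\alpha/R)e^{-s}$. Restricting to $s\in[2s_0,3s_0]$ gives
$$\mathbb E\,k(s)\ge\frac\alpha R\,e^{-3s_0}\,3^{-d}\,e^{3\Lambda s_0^2/8}\,k(s_0)\ge k(s_0).$$
This proves (8).

Differentiating the Gaussian mixture $\nu$ and using (8) gives $\|\nabla\nu\|\le L\nu$ and $\nabla^2\nu\preceq L^2\nu\,\mathrm{Id}$. Both inequalities survive convolution, and $\nabla^2\ln q\preceq\nabla^2q/q$. The first also gives $q\le e^{LR}\nu$, while $q\ge\alpha\nu$ is immediate from (4).

**Variance bound.** Let $\bar h(y)$ and $v(y)$ be the mean and variance of $h(y+s\xi)$. For $A\ge1$, the event
$$\Omega=\{U\le A,\ \|\xi\|\le\sqrt d+\sqrt{2A}\}$$
fails with probability at most $2e^{-A}$. Given $\Omega$, the variables $U$ and $\xi$ are independent. They are a truncated exponential and a Gaussian restricted to a ball, with Poincaré constants at most $4$ and $1$. Since $s$ is $R$-Lipschitz in $U$, tensorization gives
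$$v(y)\le CR^2(d+A^2)\,\mathbb E\|\nabla h(y+s\xi)\|^2+2e^{-A}.$$

Let $\|y\|,\|y'\|\le R$. The minimum of the densities of $y+s\xi$ and $y'+s\xi$ has mass at least
$$\Pr(s\ge R)\Pr(|\xi_1|\ge1)\ge\alpha/9 .$$
Integrate $(\bar h(y)-\bar h(y'))^2\le2(h-\bar h(y))^2+2(h-\bar h(y'))^2$ against this minimum. The result is
$$(\bar h(y)-\bar h(y'))^2\le\frac{18}\alpha\big(v(y)+v(y')\big).$$
For $y\sim(1-\alpha)\mu+\alpha\delta_0$, it follows that
$$\mathrm{Var}_q(h)=\mathbb Ev(y)+\mathrm{Var}\,\bar h(y)\le\frac{19}{\alpha}\,\mathbb Ev(y).$$
Take $A=\ln(38/(\alpha\zeta))$. $\blacksquare$

### Proof of Theorem 3.1

Apply Theorem 2.2 with $M=1/\alpha$, $B=LR$ and $\zeta=\alpha\delta$. Put $K=d^2(R/\sigma)^2\alpha^{-4}$. Then $B+N=\tilde O(K)$, where the dependence on $\delta$ is polylogarithmic, and $T=O(N/(\alpha^2\delta))$. Also $q\ge(1-\alpha)^2p_*$, so $\|p_*-q\|_1\le4\alpha$ and $r:=p_*/q\le2$.

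For (a), take $\delta=\alpha$ and use the triangle inequality for $H$.

For (b), take $\delta=\alpha/\tilde O(K)$ small enough that $(B+N)\delta\le\alpha$. Then $\mathrm{KL}(q\|p_T)\le C\alpha$. With $\rho=\rho_T$, direct expansion gives
$$\mathrm{KL}(p_*\|p_T)=m_\infty+\int\big[r\Psi(\rho)+(\rho-1)(1-r)+(r\ln r-r+1)\big]\,dq .$$
We have $|\rho-1|\le2\Psi(\rho)+1$ and $r\ln r-r+1\le|1-r|\le1$. Hence
$$\mathrm{KL}(p_*\|p_T)\le4\,\mathrm{KL}(q\|p_T)+2\|p_*-q\|_1\le C\alpha. \qquad\blacksquare$$

### Proof of Proposition 3.2

The integral in $h_K(p)$ is the mass of the positive part of the signed measure $q-p/K$. We track it in three steps.

1. Convolving both $q$ and $\Theta_\#p$ with $N(0,\omega^2\mathrm{Id})$ does not increase it.
2. Replacing the convolved $q$ by $q$ increases it by at most $L\omega=\theta/T$.
3. Inserting $e_t$ changes the generated law by at most $\varepsilon_0=\mathbb E\|e_t\|/\omega\le(\theta/T)^2$ in total variation. This increases the mass by at most $\min(1,\varepsilon_0/K)\le\sqrt{\varepsilon_0/K}$.

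Since $\int_0^1K_u^{-1/2}du\le2$, (7) shows that each $J_\chi$ gains at most $3\theta/T$ per step. The Hellinger part of the proof of Theorem 2.2 thus goes through with $\epsilon+2/T$ in place of $\epsilon$.

Finally, estimate (3) from $n\ge2$ independent terms. Bound the part with $U\ge1/n$ by its second moment and the rest by its first moment. The mean error is at most $C\sqrt{d\ln n/(\tau n)}$, so a polynomial $n$ suffices. $\blacksquare$

## C. Proof of Theorem 4.1

The assumed range implies $Q\ge10^6$, $d\le Q$ and $\epsilon\ge Q^{-1/2}$.

### C.1 The lower bound

Put
$$w=\lceil10\log_2Q\rceil,\qquad k=\lfloor d/(4w)\rfloor\ge1,\qquad n_j=2^{2jw},\qquad\gamma=\min(1,\epsilon k/4).$$
Let $u$ be uniform on $\{0,1\}^d$. A codebook $\mathcal C$ consists of independent uniform words $x_{ji}$, for $j\le k$ and $i\le n_j$. There are at most $2^{d/2+1}$ words. Define

$$\mu_{\mathcal C}=(1-\gamma)u+\frac\gamma k\sum_{j=1}^k\frac1{n_j}\sum_{i=1}^{n_j}\delta_{x_{ji}} . \tag{9}$$

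The next lemma is a soft-covering estimate (see Cuff, 2013). It shows that every augmentation of $\mu_{\mathcal C}$ has a good approximation whose value at a fixed point almost never depends on $\mathcal C$.

**Lemma C.1.** *For every augmentation $W$, there are nonnegative functions $q^0$ and $\hat q$, regarded as densities with respect to $uW$, with the following properties.*

1. *The function $q^0$ does not depend on $\mathcal C$.*
2. *For each fixed $y$, $\;\Pr(\hat q(y)\ne q^0(y))\le Q^{-9}$.*
3. *With probability at least $1-2Q^{-10}$, $\;\|\mu_{\mathcal C}W-\hat q\|_1\le\epsilon/2+2Q^{-5}$.*

*Proof.* Let $\ell(x,\cdot)$ be the density of $W(x,\cdot)$ with respect to $uW$, chosen so that $\mathbb E_{x\sim u}\ell(x,y)=1$ for every $y$. Put $\ell_j=\ell\,\mathbf 1\{\ell\le2^wn_j\}$ and define
$$q^0(y)=1-\gamma+\frac\gamma k\sum_j\mathbb E_x\ell_j(x,y),\qquad\hat q(y)=q^0(y)+\frac\gamma k\sum_j\frac1{n_j}\sum_i(\ell-\ell_j)(x_{ji},y).$$
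The two differ at $y$ only if $\ell(x_{ji},y)>2^wn_j$ for some word. By Markov's inequality and a union bound, this has probability at most $k2^{-w}\le Q^{-9}$.

The density of $\mu_{\mathcal C}W-\hat q$ is
$$\frac\gamma k\sum_j\Big(\frac1{n_j}\sum_i\ell_j(x_{ji},y)-\mathbb E_x\ell_j(x,y)\Big).$$
Split $\ell_j$ according to whether $\ell\le2^{-w}n_j$. The average of the lower part has variance at most $2^{-w}$ at each $y$. The upper part contributes, in expected $L^1$ norm, at most
$$2\iint\ell\,\mathbf 1\{2^{-w}n_j<\ell\le2^wn_j\}\,du\,d(uW).$$
These windows are disjoint for different $j$, so the contributions sum to at most $2$. Hence
$$\mathbb E\|\mu_{\mathcal C}W-\hat q\|_1\le2^{-w/2}+2\gamma/k\le Q^{-5}+\epsilon/2 .$$

Changing one word of book $j$ changes the norm by at most $2/(kn_j)$. By the Efron–Stein inequality, the norm has variance at most $2/n_1\le2Q^{-20}$. Chebyshev's inequality completes the proof. $\blacksquare$

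**The data and the examples.** Draw $\mathcal C$ and independent uniform points $X_1,\dots,X_Q$. Independently draw $Q$ labels with the mixture weights of (9). Each label is either "uniform" or a position $(j,i)$.

Obtain $\mathcal C'$ from $\mathcal C$ by overwriting each selected position with the point $X_m$ of its first occurrence. Let the $m$-th example be $X_m$ if its label is "uniform", and otherwise the word of $\mathcal C'$ at that position.

The codebook $\mathcal C'$ is independent of the labels. So, given $\mathcal C'$, the examples are independent draws from $\mu:=\mu_{\mathcal C'}$, which is our data distribution. Note that $\|\mu-\mu_{\mathcal C}\|_1\le2Q/n_1\le2Q^{-19}$.

**The adversary.** In round $t$, let $q_t^0$ and $\hat q_t$ be given by Lemma C.1 for $W_t$ and $\mathcal C$. Recursively, let $p_t^0$ be the law of $G_t$ when its calls are answered by $f_1^0,\dots,f_{t-1}^0$, and set
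$$f_t^0=\frac{q_t^0}{q_t^0+p_t^0},\qquad\hat f_t=\frac{\hat q_t}{\hat q_t+p_t^0}.$$
Here all densities are taken with respect to $uW_t+p_t^0$, with the same versions in both formulas and $0/0=0$. The two functions agree outside $B_t=\{\hat q_t\ne q_t^0\}$.

The adversary returns $\hat f_t$ if it is $\epsilon$-strong, and the ideal discriminator otherwise. This is always a legal answer.

**The null run.** Run the method, with the same coins, on the examples $X_1,\dots,X_Q$ and the discriminators $f_t^0$. This run is independent of $\mathcal C$. Let $p^0$ be the law of its final generator, and let $A$ be the set of words of $\mathcal C$. Consider the following events, all referring to the null run.

1. No position is selected twice. This fails with probability at most $Q^{-18}$.
2. No training evaluation of an $f_t^0$ falls in $B_t$. This fails with probability at most $Q^{-8}$.
3. Each generator evaluates some $f_t^0$ inside $B_t$ with probability at most $Q^{-3}$ over its own randomness. By Markov's inequality, this fails with probability at most $(Q+1)Q^{-5}$.
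4. Property 3 of Lemma C.1 holds for every $W_t$. This fails with probability at most $2Q^{-9}$.
5. $p^0(A)\le Q^{-3}$. Since $\mathbb E\,p^0(A)\le2^{1-d/2}$, this fails with probability at most $2Q^{-22}$.

All five hold with probability at least $\frac12$. On this event we show by induction that the actual run makes the same submissions as the null run and receives $\hat f_t$ in every round.

Suppose this is so before round $t$. By events 1 and 2, the submissions in round $t$ agree. By event 3, the actual law $p_t$ of $G_t$ satisfies $\|p_t-p_t^0\|_1\le2Q^{-3}$. Let $q_t=\mu W_t$. Since $\hat f_tp_t^0=(1-\hat f_t)\hat q_t$,
$$(\hat f_t-f_t^*)(q_t+p_t)=\hat f_t\,(p_t-p_t^0)-(1-\hat f_t)(q_t-\hat q_t).$$
By event 4,

$$\int|\hat f_t-f_t^*|\,d(q_t+p_t)\le2Q^{-3}+2Q^{-19}+\epsilon/2+2Q^{-5}\le\epsilon . \tag{10}$$

So $\hat f_t$ is $\epsilon$-strong, which completes the induction.

By events 3 and 5, the final law $p$ has $p(A)\le2Q^{-3}$. On the other hand, $\mu(A)\ge\gamma-Q^{-19}$ and $\gamma\ge1/Q$. Therefore
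$$H^2(\mu,p)\ge\big(\sqrt{\mu(A)}-\sqrt{p(A)}\big)^2\ge\gamma/2 .$$
Averaging, some $\mathcal C'$ gives expected error at least $\gamma/4\ge c\min\{1,\epsilon d/\log Q\}$. $\blacksquare$

**The two variants in Section 4.2.** For the target $\mu*N(0,\sigma^2\mathrm{Id})$, replace $A$ by the set of points that round to a word. This set has mass at least $\gamma/2$ when $\sigma\le c/\sqrt{\ln d}$. For logistic risk, clip $f_t^0$ and $\hat f_t$ to $[\epsilon,1-\epsilon]$. By the $L^1$ bound (10), the excess logistic risk is then $O(\epsilon\ln(1/\epsilon))$.

### C.2 The upper bound

Put $w=\lfloor\frac13\log_2Q\rfloor$ and $n=\lceil w/\epsilon\rceil$. Split the coordinates into $K=\lceil d/w\rceil$ blocks of at most $w$ bits. We build the generator one block at a time.

Suppose that the earlier blocks $x$ are generated with law $p(x)$, and let $y$ denote the next block. Use the augmentation that keeps only $(x,y)$. Start with $r_1(\cdot|x)$ uniform. For $i=1,\dots,n$, submit the generator with law $p(x)r_i(y|x)$, receive $f_i$, and set
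$$r_{i+1}(y|x)\propto r_i(y|x)\,e^{f_i(x,y)/12}.$$
Then define $p(y|x)=\frac1n\sum_{i=1}^nr_i(y|x)$. The number of rounds and the number of evaluations per output are at most $Kn2^w\le4(d/\epsilon)Q^{1/3}\le Q$.

**One block.** Call a prefix $x$ *good* if $b:=\mu(x)/p(x)\in[\frac12,2]$. Fix a good $x$ and a round $i$. Write $P=\mu(\cdot|x)$, $r=r_i(\cdot|x)$ and
$$\Delta=\sum_y\frac{(P-r)^2}{P+r},\qquad e^2=\sum_y(P+r)(f_i-f_i^*)^2,\qquad h=f_i-\frac b{1+b}.$$
The ideal discriminator satisfies
$$f_i^*-\frac b{1+b}=\frac{b(P+r)}{(1+b)(bP+r)}\cdot\frac{P-r}{P+r},$$
and the first factor on the right lies in $[\frac13,\frac23]$. Hence
$$\sum_y(P-r)h\ge\frac\Delta3-e\sqrt\Delta\ge\frac\Delta6-\frac32e^2,\qquad\sum_yrh^2\le\Delta+2e^2 .$$
The update is unchanged if $f_i$ is replaced by $h$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathrm{KL}(P\|r_i)-\mathrm{KL}(P\|r_{i+1})\ge\frac1{12}\sum_y(P-r)h-\frac1{144}\sum_yrh^2\ge\frac{\Delta-20e^2}{144}.$$

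By (2), $\sum_{x\text{ good}}p(x)e^2\le2\epsilon$ in each round. Also $\mathrm{KL}(P\|r_1)\le w\ln2$. Sum over the rounds, and use $H^2(P,r)\le\Delta$ and the convexity of $H^2$. This gives

$$\sum_{x\text{ good}}p(x)\,H^2\big(\mu(\cdot|x),p(\cdot|x)\big)\le\frac{144\,w\ln2}{n}+40\epsilon\le140\epsilon . \tag{11}$$

**Combining the blocks.** We use a stopping argument of the kind behind chain rules for the Hellinger distance (cf. Jayram, 2009). Let $\tilde\mu$ follow the conditionals of $\mu$ until the first prefix that is not good, and those of $p$ afterwards. Adding one block increases $H^2(\tilde\mu,p)$ by
$$\sum_x\sqrt{\tilde\mu(x)p(x)}\;H^2\big(\tilde\mu(\cdot|x),p(\cdot|x)\big).$$
Only those $x$ whose prefixes are all good contribute, and for them $\tilde\mu(x)=\mu(x)\le2p(x)$. By (11), $H^2(\tilde\mu,p)\le200K\epsilon$.

Let $\mathcal B$ be the set of strings with a proper block prefix that is not good. On $\mathcal B$, the ratio $\tilde\mu/p$ keeps its value at the first such prefix, so it lies outside $[\frac12,2]$. There $(\sqrt{\tilde\mu}-\sqrt p)^2\ge\tilde\mu/12$. Since $\mu=\tilde\mu$ outside $\mathcal B$,
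$$H^2(\mu,\tilde\mu)\le2\tilde\mu(\mathcal B)\le24H^2(\tilde\mu,p).$$
The triangle inequality gives $H^2(\mu,p)\le50H^2(\tilde\mu,p)\le C\epsilon d/\log Q$. As $H^2\le2$ always holds, the upper bound follows. $\blacksquare$
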